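# A Sharp Sample-Size Threshold for Two-Dimensional Canonical Correlation Analysis of Separable Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations two-dimensional canonical correlation analysis needs when two matrix-valued views are jointly Gaussian and their covariances and cross-covariance are Kronecker products. Let $\rho^2$ be the mean squared canonical correlation, and let the two matrix dimensions grow at comparable rates. With known marginal covariances and any fixed sample size $n$, the worst-case threshold is $n\rho^2=1$. Above it, a polynomial-time power method detects the dependence and estimates the factors that determine the canonical directions. For square matrices, its squared cosine with the truth tends to $1-1/(n\rho^2)$. Below it, when all canonical correlations are equal, no method can do either task. For square matrices with unknown, arbitrarily ill-conditioned separable covariances, $(1+o(1))/\rho^2$ observations are necessary in the worst case and sufficient in polynomial time, where the dimension grows first and then $\rho\to0$.

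## 1 Introduction

Canonical correlation analysis (CCA) [14] looks for maximally correlated linear features of two views. If each view is a $d\times d$ matrix, CCA of the vectorized data needs on the order of $d^2$ observations. With fewer than $2d^2$, the largest sample canonical correlation equals one even for independent views.

Two-dimensional CCA (2DCCA) [17] transforms rows and columns separately, and so has far fewer parameters. Chen, Kolar and Tsay [7] extended it to tensors. They proved that a power method for one canonical pair converges to a stationary point, and they formulated a version with many components. Their theorem assumes that the vectorized sample covariances are nonsingular, and their initialization is computed from vectorized CCA. A later version of [7] adds a statistical guarantee for a well-initialized iteration. These results leave open the question that motivates the method: how far can the matrix structure reduce the sample size, and can an efficient algorithm achieve that reduction?

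In this paper, we answer this question for separable Gaussian data. The relevant quantity is
$$\lambda=n\times(\text{mean squared canonical correlation}),$$
and its critical value is $1$. When a positive fraction of the canonical correlations is bounded away from zero, the required sample size therefore does not grow with the dimension.

For example, suppose that
$$Y_t=\rho\,O_1^\top X_tO_2+\sqrt{1-\rho^2}\,Z_t,\qquad t=1,\dots,n,$$
where $X_t,Z_t$ are independent standard Gaussian matrices and $O_1,O_2$ are unknown orthogonal matrices. Two observations suffice to find an estimate correlated with $O_1$ in polynomial time if $\rho>1/\sqrt2$. If $\rho<1/\sqrt2$, no amount of computation can do so.

### 1.1 Main Contributions

All results concern the Gaussian model (1). The algorithmic results also require an effective rank that is at least polylogarithmic in the dimension. This holds automatically when $n$ is fixed and $\lambda>1$.

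- For known marginal covariances and comparable dimensions, we give a polynomial-time method that succeeds whenever $\lambda\ge\lambda_0>1$. It needs no initialization, and we find its exact limiting accuracy (Theorem 4.1).
- For $\lambda<1$ and equal canonical correlations, we prove that detection and estimation are impossible. For arbitrary canonical correlations, we prove that low-degree polynomial tests fail below the same threshold (Theorem 4.3).
- For square matrices with unknown covariances, we attain the same threshold and accuracy up to any fixed tolerance, once $n$ exceeds a constant depending on that tolerance. No condition number bound is needed (Theorem 4.4).

## 2 Related works

For vector data with a few canonical pairs, phase transitions occur when $n$ is proportional to the dimension [4, 9]. Our limiting accuracy has the same form as in spiked matrix models [3, 5]. Those results do not apply here, because the relevant $d^2\times d^2$ matrix is built from only $2nd^2$ Gaussian variables, and $n$ may be $2$.

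That matrix is the rearranged sample cross-covariance, in the sense of Van Loan and Pitsianis [22]. Tsiligkaridis and Hero [21] bound the operator norm error of such rearrangements. In our setting, their bound falls below the signal only when $n$ is at least of order $d/\rho$. For identical views, the matrix is a Gaussian analogue of a random quantum expander [11]. Estimation of a single separable covariance without conditioning assumptions is studied in [10, 12].

Related alignment problems include orthogonal isomorphism of random tensors [8] and Procrustes matching of unlabeled points [20]. Allen-Zhu et al. [2] test unitary equivalence of matrix tuples under exponentially small perturbations. We are not aware of an earlier sharp threshold for matrix tuples at constant noise.

Several ideas in our proofs come from elsewhere. Sums over walks of logarithmic length come from community detection [6, 13], and the expansion over pairings is standard in random matrix theory [19]. Counting invariants to locate a threshold appears in [16, 18]. The divergence of the series that counts trace words is known in physics as the Hagedorn transition [1].

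## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Vectorization is by rows, so $(X\otimes Y)\operatorname{vec}(V)=\operatorname{vec}(XVY^\top)$. The symbol $\top$ never includes complex conjugation. The letter $C$ denotes absolute constants that may change from line to line.

### 3.2 2D CCA in the Separable Model

We observe i.i.d. centered, jointly Gaussian pairs $(X_t,Y_t)_{t=1}^n$ of $d_1\times d_2$ matrices. Their vectorizations satisfy
$$\Sigma_{XX}=\Sigma_1\otimes\Sigma_2,\qquad \Sigma_{YY}=\Omega_1\otimes\Omega_2,\qquad \Sigma_{XY}=\Psi_1\otimes\Psi_2, \tag{1}$$
with $\Sigma_j,\Omega_j$ positive definite. Write
$$\Sigma_j^{-1/2}\Psi_j\Omega_j^{-1/2}=\rho_jA_j,\qquad \|A_j\|_F^2=d_j,\qquad \rho_j\ge0,\qquad \rho=\rho_1\rho_2 .$$
The $d_1d_2$ canonical correlations are the singular values of $\rho A_1\otimes A_2$, and their mean square is $\rho^2$. Put
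$$\lambda=n\rho^2,\qquad d=d_1,\qquad \gamma=d_1/d_2,\qquad r=\min_j d_j/\|A_j\|^2 .$$
We call $r$ the effective rank. Canonical correlations are at most one and $\|A_j\|\ge1$, so
$$r\ge\rho^2\min(d_1,d_2). \tag{2}$$

In whitened coordinates, population 2DCCA with $k_1\times k_2$ components maximizes
$$\rho\operatorname{tr}(U_1^\top A_1V_1)\operatorname{tr}(U_2^\top A_2V_2)$$
over matrices $U_j,V_j$ with $k_j$ orthonormal columns. The leading singular vectors of $A_1$ and $A_2$ solve this problem for all $k_1,k_2$. We therefore estimate these factors. By transposition, it suffices to treat the first.

The accuracy of an estimate $\hat\Psi$ of $\Psi_1$ is its overlap
$$\operatorname{ov}(\hat\Psi)=\frac{\langle\hat A,A_1\rangle^2}{\|\hat A\|_F^2\|A_1\|_F^2},\qquad \hat A=\Sigma_1^{-1/2}\hat\Psi\,\Omega_1^{-1/2}.$$
We also test the null hypothesis $\rho=0$. A test is consistent if both error probabilities tend to zero.

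### 3.3 Gaussian Moments and Orthogonal Invariants

We use three classical facts.

**Isserlis' formula** [15]. The expectation of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the products of the second moments of the pairs. This also holds for complex linear combinations.

**Hermite expansion** [15]. Let $x$ be standard Gaussian in a Euclidean space $E$. Hermite polynomials give an isometry $\varphi\mapsto h_\varphi$ from $\bigoplus_k\operatorname{Sym}^k(E)$ onto $L^2(x)$. Suppose $x,y$ are jointly Gaussian, each standard, with cross-covariance $T$. Then $\mathbb E\,h_\varphi(x)h_\psi(y)$ equals $\langle\varphi,T^{\otimes k}\psi\rangle$ if both degrees are $k$, and is zero if the degrees differ.

**First fundamental theorem** [24]. The $O(d)$-invariant tensors in $(\mathbb R^d)^{\otimes k}$ are spanned by the products of Kronecker deltas indexed by pairings of $\{1,\dots,k\}$.

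## 4 The Threshold for 2D CCA

### 4.1 Algorithms

Fix $\lambda_0>1$, and let $L$ be the smallest even integer with $\lambda_0^L\ge d^{12}$. For a word $w=(t_1,\dots,t_L)\in[n]^L$, define
$$F_w(X)=(d_1d_2)^{-L/4}X_{t_1}X_{t_2}^\top X_{t_3}\cdots X_{t_L}^\top .$$
The plain power method alternates the map $V\mapsto\sum_tX_tVY_t^\top$ with its adjoint. After $L$ steps it has applied a multiple of $\sum_wF_w(X)\otimes F_w(Y)$. This sum contains large terms caused by neighboring factors $X_tX_t^\top$, which say nothing about dependence between the views. We give two ways to remove them.

**Algorithm 1: Power method with imaginary noise**

*Input:* data whitened by the known marginal covariances. Set $\mathcal W=[n]^L$ and $N=n$.

1. Draw independent standard Gaussian matrices $G_t,G_t'$. With $\mathrm i^2=-1$, form
$$S=(d_1d_2)^{-1/2}\sum_t(X_t+\mathrm iG_t)\otimes(Y_t+\mathrm iG_t'),\qquad Z=(SS^\top)^{L/2}.$$
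2. Let $\hat M$ be the average of $\operatorname{Re}Z$ over $d\,4^L$ independent draws.
3. Return the leading eigenvector of $\hat M$, reshaped as a $d\times d$ matrix $\hat A$. Reject $\rho=0$ if $\|\hat M\|_F^2>N^L\lambda_0^{L/2}$.

The estimate in the original coordinates is $\hat\Psi=\Sigma_1^{1/2}\hat A\,\Omega_1^{1/2}$. For this algorithm we write
$$M=\mathbb E[Z\mid X,Y]=\mathbb E_{G,G'}\sum_{w\in\mathcal W}F_w(X+\mathrm iG)\otimes F_w(Y+\mathrm iG').$$

**Algorithm 2: Non-backtracking power method**

*Input:* approximately whitened data. Let $\mathcal W$ be the set of words with no two consecutive letters equal, and set $N=n-1$.

1. Compute $\hat M=M=\sum_{w\in\mathcal W}F_w(X)\otimes F_w(Y)$ by recursion on the word length, keeping one partial sum for each possible last letter.
2. Finish as in step 3 of Algorithm 1.

In both cases $M$ is real and symmetric. Both algorithms use a number of arithmetic operations polynomial in $n,d_1,d_2$. For Algorithm 1 the exponent depends on $\lambda_0$.

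### 4.2 Analysis above the Threshold

**Assumption 1.** *We have $d\to\infty$, the ratio $\gamma$ stays bounded away from $0$ and $\infty$, $\lambda\ge\lambda_0>1$, and $r\ge(\log d)^{C_0}$ for a sufficiently large absolute constant $C_0$.*

The sample size may be fixed or may grow. By (2), the last condition follows from the others whenever $n\le d^{1-\epsilon}$ for some fixed $\epsilon>0$.

**Theorem 4.1.** *In model (1), suppose that the marginal covariances are known and Assumption 1 holds. Then the estimate from Algorithm 1 satisfies*
$$\operatorname{ov}(\hat\Psi)-\frac{\lambda^2-1}{\lambda^2+\gamma\lambda}\longrightarrow0\quad\text{in probability},$$
*and its test of $\rho=0$ against these alternatives is consistent.*

For square matrices, the limiting overlap is $1-1/\lambda$.

*Proof.* We show that $M$ is close to a rank-one matrix by computing six moments. The following lemma covers both algorithms, so that it can be reused in Section 4.4. Its symbols describe the data given to the algorithm.

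**Lemma 4.2.** *Suppose that the data have covariances $\Sigma_1\otimes\Sigma_2$ and $\Omega_1\otimes\Omega_2$ and cross-covariance $\rho A_1\otimes A_2$, and that:*

- *each of $\Sigma_j,\Omega_j,A_j$ has squared Frobenius norm $d_j$ and squared operator norm at most $d_j/r$, where $r\ge\frac12(\log d)^{C_0}$;*
- *$\|\Sigma_j\|,\|\Omega_j\|\le\beta\le2$, and for Algorithm 1, $\Sigma_j=\Omega_j=I$ and $\beta=1$;*
- *$d\to\infty$, $N\ge2$, and $\gamma$ stays bounded away from $0$ and $\infty$.*

*If $\rho=0$, then $\mathbb E\|M\|_F^2\le L^Cd^2N^L$. If $\Lambda:=N\rho^2\ge\lambda_0$, put*
$$\bar M=M/(|\mathcal W|\rho^L),\qquad a=\operatorname{vec}(A_1)/\sqrt d .$$
*Then, up to additive errors $o(1)$,*
$$\begin{gathered}
\mathbb E\,a^\top\bar Ma=\mathbb E(a^\top\bar Ma)^2=1,\qquad \mathbb E\|\bar Ma\|^2=c,\\
\mathbb E\|\bar Ma\|^4=\mathbb E\,a^\top\bar M^3a=\mathbb E\|\bar M\|_F^2=c^2 .
\end{gathered} \tag{3}$$
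*Here $c$ is deterministic and satisfies*
$$1\le c\le1+\beta^2\,\frac{\gamma\Lambda+1}{\Lambda^2-1},$$
*with equality on the right for Algorithm 1.*

*Proof.* We have $\rho\le1$, because $\|\Sigma_{XY}\|_F^2\le\|\Sigma_{XX}\|_F\|\Sigma_{YY}\|_F$.

**(Expansion)** Each quantity in (3) is a complete contraction of $s\le4$ copies of $M$ and some copies of $a$. We represent it by a graph.

A copy of $M$ gives two *strands* of $L$ nodes, one for the factors of $F_w(X)$ and one for those of $F_w(Y)$. The two nodes carrying the $p$-th letter of $w$ form a *position*. Consecutive nodes of a strand are joined by an edge that carries their common summation index. Every node has one row edge and one column edge. Since $L$ is even, both ends of a strand are row edges.

An end of a copy of $M$ is of one of two kinds.

- At a *junction*, it meets another copy. One edge joins the two $X$ strands, and another joins the two $Y$ strands.
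- At a *cap*, it meets $a$. We attach an auxiliary node to each strand and regard these two nodes as permanently paired.

The number $J$ of junctions equals the exponent of $c$ in (3). In particular, $J\le2$.

By Isserlis' formula, the expectation is a sum over *configurations*. A configuration consists of $s$ words and a pairing of the strand nodes in which paired nodes have equal letters.

For Algorithm 1, use independent imaginary noise in each copy of $M$. A pair inside one strand then has second moment zero, since $1+\mathrm i^2=0$, and we discard such configurations. For Algorithm 2, neighbors in a strand have different letters. Thus neighbors in a strand are never paired in either case.

Each pair contributes an entry of $d_1^{-1/2}B_1$ times an entry of $d_2^{-1/2}B_2$. Here $B_j$ is $\Sigma_j$ for an $XX$ pair, $\Omega_j$ for a $YY$ pair, and $A_j$ for an $XY$ pair. An $XY$ pair also contributes $\rho$. A cap contributes an entry of $d_1^{-1/2}A_1$.

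The row edges and the pairs form disjoint alternating cycles, and so do the column edges and the pairs of strand nodes. The length of a cycle is its number of edges. After summing over indices, a cycle of length $\ell$ contributes $d_j^{-\ell/2}$ times the trace of a product of $\ell$ of these matrices or their transposes, where $j=1$ for rows and $j=2$ for columns. This contribution is:

- at most $\sqrt{d_j}$ if $\ell=1$;
- exactly $1$ if $\ell=2$;
- at most $r^{-(\ell-2)/2}$ in absolute value if $\ell\ge3$.

The last bound uses the Frobenius norm for two factors and the operator norm for the others.

A cycle of length one must use a junction edge, so there are at most four such cycles. Define the *excess* $e$ as the sum of $\ell-2$ over cycles with $\ell\ge3$. If $\chi$ is the number of $XY$ pairs of strand nodes, then
$$|\text{weight}|\le\rho^\chi d^2r^{-e/2}. \tag{4}$$

**(Counting)** At most $4+3e$ edges lie in cycles of length other than two. Cutting the strands at these edges leaves at most $12+3e$ segments.

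If an edge $\{v,v'\}$ lies in a cycle of length two, the partner of $v'$ is the neighbor of the partner of $v$ across its edge of the same type. The pairing is therefore determined by the cut edges and the partner of one node in each segment. Hence
$$\#\{\text{pairings of excess }e\}\le L^{C(e+1)}. \tag{5}$$

Call a position *aligned* if its two nodes are paired with each other, and let $u$ be the number of unaligned positions. Every unaligned position must share its letter with another unaligned position. So at most $sL-u/2$ letters can be chosen freely.

Choose these letters in order along the words. Each has at most $N$ possible values, except that the first letter of a word may have $n\le2N$. Also $\chi\ge sL-u$. For a fixed pairing, we obtain
$$\sum_{\text{words}}\rho^\chi\le16N^{sL-u/2}\rho^{sL-u}. \tag{6}$$

If $\rho=0$, only $u=sL$ contributes. Since $L=O(\log d)$ and $C_0$ is large, (4)–(6) give the first assertion of the lemma.

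Now let $\Lambda\ge\lambda_0$. The right side of (6) is at most $16(|\mathcal W|\rho^L)^s\Lambda^{-u/2}$. Configurations with $u\ge L$ therefore contribute to (3) at most
$$16d^2\lambda_0^{-L/2}\sum_{e\ge0}L^{C(e+1)}r^{-e/2}=o(1).$$

**(Reduction at the junctions)** Suppose $u<L$. Then every copy of $M$ has an aligned position.

Consider one view at one junction, and number the nodes outward on both sides. Let $k\ge0$ be the largest integer such that the two $p$-th nodes are paired for every $p\le k$. Call these $k$ pairs a *zipper*. A zipper cannot reach an aligned position, so different zippers are disjoint.

Delete each zipper and join its two loose ends by a new edge. By maximality, the reduced graph has no cycle of length one. Let $e'$ be its excess.

A zipper with $k\ge1$ accounts for one cycle of length one and $k-1$ cycles of length two. It also inserts one factor $d_j^{-1/2}\Sigma_j$ or $d_j^{-1/2}\Omega_j$ into the cycle through the new edge. Here $j=1$ for even $k$ and $j=2$ for odd $k$. Consequently $e\le e'+4$ and
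$$|\text{weight}|\le\rho^\chi\beta^4\max(1,\gamma^2)\,r^{-e'/2}.$$
By (5) and (6), configurations with $e'\ge1$ contribute to (3)
$$O\Big(\sum_{e'\ge1}L^{C(e'+5)}r^{-e'/2}\Big)=o(1).$$

**(Leading terms)** It remains to treat $u<L$ and $e'=0$. Every reduced cycle now has length two. Alignment therefore propagates from an aligned position for as long as both strands continue.

At a junction, let $k$ be the larger of the two zipper lengths, say that of $Y$. Position $k+1$ is aligned on both sides, and its two $Y$ nodes are joined by the new edge. The cycle through this edge has length two, so the corresponding $X$ nodes are joined by an edge of the same type. This forces the $X$ zipper to have length $k$ as well.

The remaining pairings are thus indexed by lengths $k_1,\dots,k_J$ with $2\sum_vk_v<L$, all other positions being aligned. Every such choice occurs. Its weight is $\rho^{sL}\prod_v\rho^{-2k_v}\tau_{k_v}$, where $\tau_0=1$ and
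$$\tau_k=\frac{\operatorname{tr}\Sigma_1\operatorname{tr}\Omega_1}{d_1}\cdot\frac{\operatorname{tr}(\Sigma_jA_j\Omega_jA_j^\top)}{d_j^2}\qquad(k\ge1),$$
with $j$ determined by the parity of $k$ as above. We have $0\le\tau_k\le\beta^2d_1/d_j$, with equality on the right for Algorithm 1.

Let $q_k$ be the probability that two independent uniform words in $\mathcal W$ share their first $k$ letters.

For Algorithm 1, $q_k=N^{-k}$, and the fraction of word choices compatible with the pairing is exactly $\prod_vq_{k_v}$.

For Algorithm 2, $q_k=1/(nN^{k-1})\le N^{-k}$ when $k\ge1$. A uniform word is a stationary reversible Markov chain whose $p$-step transition probabilities are $n^{-1}(1+O(N^{1-p}))$. The two constrained ends of a word are at least $L/2$ apart. The compatible fraction is therefore $(1+o(1))\prod_vq_{k_v}$, uniformly in the lengths.

Summing over the lengths gives $c^J+o(1)$, where
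$$c=\sum_{k\ge0}q_k\rho^{-2k}\tau_k .$$
The terms are $O(\lambda_0^{-k})$, so the truncation is negligible. Summing odd and even $k$ separately gives the stated bound on $c$ and its equality case. $\square$

We return to the theorem. Put $z=\bar Ma$. By (3),
$$\mathbb E\|\bar M-zz^\top\|_F^2=\mathbb E\|\bar M\|_F^2-2\,\mathbb E\,a^\top\bar M^3a+\mathbb E\|z\|^4=o(1).$$
The same moments show that $\langle z,a\rangle\to1$ and $\|z\|^2-c\to0$ in probability. The matrix $zz^\top$ thus has an eigenvalue gap bounded away from zero. Hence the leading unit eigenvector $v$ of $M$ satisfies
$$\langle v,a\rangle^2=1/c+o_P(1). \tag{7}$$
For Algorithm 1, $1/c=(\lambda^2-1)/(\lambda^2+\gamma\lambda)$.

For the test, $\|M\|_F\ge a^\top Ma$ and Markov's inequality give
$$\begin{aligned}
\|M\|_F^2&\ge(1-o_P(1))N^L\lambda_0^L&&\text{if }\Lambda\ge\lambda_0,\\
\|M\|_F^2&=o_P(N^L\lambda_0^{L/4})&&\text{if }\rho=0 .
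\end{aligned} \tag{8}$$

Finally, we compare $\hat M$ with $M$. Expand $\mathbb E\|Z\|_F^2$ as in the lemma. Pairs inside a strand still vanish. Pairs in the same view joining $Z$ to its conjugate have their second moment doubled, and all other pairs are unchanged.

There are $2L$ pairs. All weights are nonnegative, because every trace is that of a power of $A_jA_j^\top$. Thus $\mathbb E\|Z\|_F^2\le4^L\mathbb E\|M\|_F^2$, and
$$\mathbb E\|\hat M-M\|_F^2\le d^{-1}\mathbb E\|M\|_F^2 .$$
So (7) and (8) also hold for $\hat M$, which proves the theorem. $\square$

### 4.3 Analysis below the Threshold

For lower bounds, we may take the marginal covariances to be the identity. Fix $\rho,A_1,A_2$. Let $\mathbb E_1$ denote expectation when each $A_j$ is replaced by $U_jA_jV_j^\top$, where the $U_j,V_j$ are independent uniform orthogonal matrices shared by all observations. This leaves the canonical correlations unchanged. Let $\mathbb E_0$ denote expectation when $\rho=0$.

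**Theorem 4.3.** *Let $\lambda<1$ and $K_\lambda=\exp\{\lambda^2/(1-\lambda^2)^2\}$. The following hold for all $n,d_1,d_2$.*

1. *If all canonical correlations are equal, then every function $f$ of the data with $\mathbb E_0f^2<\infty$ and every estimator $\hat\Psi$ satisfy*
$$(\mathbb E_1f)^2\le K_\lambda\,\mathbb E_0f^2,\qquad \mathbb E_1\operatorname{ov}(\hat\Psi)\le\frac1{d_1}\sqrt{\frac{K_\lambda}{1-\lambda^2}} .$$
2. *For arbitrary canonical correlations, every polynomial $f$ of degree at most $2\sqrt r$ satisfies $(\mathbb E_1f)^2\le16K_\lambda\,\mathbb E_0f^2$.*

For fixed $\lambda<1$, part 1 shows that a test whose size tends to zero has average power tending to zero. Part 2 shows that no polynomial of the stated degree shifts its mean by more than a bounded number of null standard deviations. For comparison, the statistic $\|M\|_F^2$ that succeeds above the threshold has degree $O(\log d)$.

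*Proof.* Each view is a standard Gaussian vector in $E=\mathbb R^n\otimes\mathbb R^{d_1}\otimes\mathbb R^{d_2}$. The cross-covariance is $T=\rho\,I\otimes A_1\otimes A_2$. Let $\mathcal I_k$ be the space of $O(d_1)\times O(d_2)$-invariants in $\operatorname{Sym}^k(E)$, with orthogonal projection $\Pi_k$.

Expand a polynomial $f$ in products of Hermite polynomials of the two views. Only terms of bidegree $(k,k)$ contribute to its mean. Averaging over the rotations replaces $T^{\otimes k}$ by $\Pi_kT^{\otimes k}\Pi_k$. By the Cauchy–Schwarz inequality,
$$\frac{(\mathbb E_1f)^2}{\mathbb E_0f^2}\le\sum_{2k\le\deg f}\|\Pi_kT^{\otimes k}\Pi_k\|_F^2\le\sum_{2k\le\deg f}\rho^{2k}\omega_{1k}^2\omega_{2k}^2\dim\mathcal I_k . \tag{9}$$
Here $\omega_{jk}$ is the operator norm of the compression of $A_j^{\otimes k}$ to the $O(d_j)$-invariant tensors.

By the first fundamental theorem, $\mathcal I_k$, viewed as a space of homogeneous polynomials, is spanned by products of traces
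$$\operatorname{tr}(X_{t_1}X_{t_2}^\top\cdots X_{t_{2h}}^\top)$$
of total degree $k$. There are at most $n^{2h}$ such traces of degree $2h$. Using $\rho^2\le\lambda$, we get
$$\sum_k\rho^{2k}\dim\mathcal I_k\le\prod_{h\ge1}(1-\rho^{4h})^{-n^{2h}}\le\exp\Big(\sum_{h\ge1}\frac{\lambda^{2h}}{1-\lambda^2}\Big)=K_\lambda . \tag{10}$$

**(Equal correlations)** Here $A_1,A_2$ are orthogonal, so $\omega_{jk}\le1$. Equations (9) and (10) prove the first inequality for polynomials. Since $\rho<1$, the alternative has a square-integrable density with respect to the null. Polynomials are dense in $L^2$ of the null, so the inequality extends to all $f$.

For estimation, let $\hat a$ be the unit vector defined by the estimator, and let $a=\operatorname{vec}(A_1)/\sqrt{d_1}$. The overlap is $\langle\hat a\hat a^\top,aa^\top\rangle$. The matrix $\hat a\hat a^\top$ has Frobenius norm one, and $aa^\top$ is a rearrangement of $d_1^{-1}A_1\otimes A_1$.

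Repeat (9) for this matrix-valued function, now with the operator $d_1^{-1}T^{\otimes k}\otimes A_1^{\otimes2}$ on $\operatorname{Sym}^k(E)\otimes(\mathbb R^{d_1})^{\otimes2}$. The invariants of this space are spanned by products of traces multiplied by one open word $X_{t_1}X_{t_2}^\top\cdots X_{t_{2h}}^\top$ with $h\ge0$. Hence
$$(\mathbb E_1\operatorname{ov})^2\le d_1^{-2}K_\lambda\sum_{h\ge0}\lambda^{2h}.$$

**(Arbitrary correlations)** It suffices to prove $\omega_{jk}\le2$ for $k=2h\le\sqrt r$. For a pairing $\pi$ of $\{1,\dots,k\}$, let $e_\pi$ be the corresponding unit invariant tensor. Let $\ell(\pi,\pi')$ be the number of cycles in $\pi\cup\pi'$.

Since $\operatorname{tr}((A_jA_j^\top)^p)\le d_j(d_j/r)^{p-1}$ for $p\ge1$,
$$0\le\langle e_\pi,A_j^{\otimes k}e_{\pi'}\rangle\le r^{\ell(\pi,\pi')-h}.$$
Induction on $h$ gives $\sum_{\pi'}r^{\ell(\pi,\pi')}=r(r+2)\cdots(r+2h-2)$. The matrix of these inner products therefore has row and column sums at most $e^{h^2/r}\le e^{1/4}$.

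The same bound holds for the Gram matrix of the $e_\pi$, whose diagonal entries are one. Its smallest eigenvalue is thus at least $2-e^{1/4}$. It follows that $\omega_{jk}\le e^{1/4}/(2-e^{1/4})<2$. $\square$

Theorems 4.1 and 4.3, together with (2), give the sharp threshold. Fix $n$ and $\rho_0\in(0,1]$, and consider all models (1) with known marginal covariances, comparable dimensions and $\rho\ge\rho_0$. Consistent testing and nonvanishing overlap are achievable over this class in polynomial time if $n\rho_0^2>1$. Neither is achievable by any method if $n\rho_0^2<1$.

### 4.4 Unknown Covariances

The cancellation in Algorithm 1 needs exact whitening. Algorithm 2 does not, so we can spend a bounded number of observations on estimating the marginal covariances.

**Theorem 4.4.** *For every $\lambda_0>1$ and $\epsilon>0$ there are an integer $n_0$ and a polynomial-time algorithm with the following property. In model (1), let $d_1=d_2=d$, let $n\ge n_0$, and suppose that Assumption 1 holds. The positive definite matrices $\Sigma_j,\Omega_j$ may be arbitrary and unknown. Then*
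$$\operatorname{ov}(\hat\Psi)\ge1-1/\lambda-\epsilon$$
*with probability tending to one, and the algorithm tests $\rho=0$ consistently against these alternatives.*

The running time is also polynomial in the bit length of the data. Together with Theorem 4.3, this shows that the worst-case sample size is $(1+o(1))/\rho^2$ when $d\to\infty$ first and then $\rho\to0$.

*Proof.* We first need a whitening lemma. Guarantees of this kind for the maximum likelihood estimator are the subject of [10, 12], and the use of expansion follows [10]. We include a direct proof of the form needed here.

**Lemma 4.5.** *Fix an integer $b$ larger than an absolute constant. From $4b$ independent centered Gaussian $d\times d$ matrices with covariance $\Sigma_1\otimes\Sigma_2$, one can compute $\hat\Sigma_1,\hat\Sigma_2$ in polynomial time such that, with probability $1-o(1)$, there is $\kappa>0$ with*
$$\|\kappa^{-1}\Sigma_1^{-1/2}\hat\Sigma_1\Sigma_1^{-1/2}-I\|+\|\kappa\,\Sigma_2^{-1/2}\hat\Sigma_2\Sigma_2^{-1/2}-I\|\le C/\sqrt b .$$

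*Proof.* Split the observations into four batches of size $b$. On the first batch, find $Q\succ0$ with determinant one that minimizes $\det(\sum_tX_tQX_t^\top)^{1/d}$ to within a factor $1+1/b$.

This is the operator scaling problem. By [2, Theorem M1], its logarithmic objective can be minimized to any additive accuracy in time polynomial in the input size and the logarithm of the inverse accuracy. A Hermitian solution can be made real by taking its geometric mean with its conjugate, since that objective is geodesically convex.

On the next three batches, in order, compute
$$P=\Big(\sum_tX_tQX_t^\top\Big)^{-1},\qquad \hat\Sigma_2=\sum_tX_t^\top PX_t,\qquad \hat\Sigma_1=\frac1{bd}\sum_tX_t\hat\Sigma_2^{-1}X_t^\top .$$

**(Concentration)** Write $X_t=\Sigma_1^{1/2}G_t\Sigma_2^{1/2}$ with $G_t$ standard Gaussian. We use two estimates for a batch, each valid with probability $1-o(1)$.

First, for a fixed nonzero $B\succeq0$ with $\|B\|\le K\operatorname{tr}(B)/d$ and $K\le b$,
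$$\Big\|\frac1{b\operatorname{tr}B}\sum_tG_tBG_t^\top-I\Big\|\le C\sqrt{K/b}. \tag{11}$$
This follows from Bernstein's inequality for each quadratic form and a $1/4$-net of the sphere [23]. It also holds with $G_t^\top$ in place of $G_t$.

Second, simultaneously for all $U\in\mathbb R^{d\times p}$ and $V\in\mathbb R^{d\times q}$ with orthonormal columns,
$$\frac1{bd}\sum_t\|U^\top G_tV\|_F^2\le1.1\,\frac{pq}d+\frac{C(p+q)}b . \tag{12}$$
Indeed, for fixed contractions $U,V$, the quantity $(\sum_t\|U^\top G_tV\|_F^2)^{1/2}$ is $1$-Lipschitz in the Gaussian entries and has mean at most $\sqrt{bpq}$. The two sets of contractions have $0.01$-nets in operator norm of sizes at most $300^{dp}$ and $300^{dq}$. Gaussian concentration and a union bound show that the supremum is at most $(\sqrt{bpq}+C\sqrt{d(p+q)})/0.98$, except with probability $e^{-d(p+q)}$. Squaring and taking a union bound over $p,q\ge1$ gives (12).

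**(First batch)** Let $\tilde Q$ and $\tilde P$ be the determinant-one multiples of $\Sigma_2^{1/2}Q\Sigma_2^{1/2}$ and $(\sum_tG_t\tilde QG_t^\top)^{-1}$, respectively. Write their spectral decompositions as
$$\tilde P=\sum_ie^{x_i}u_iu_i^\top,\qquad \tilde Q=\sum_je^{-x_j}v_jv_j^\top,$$
where $i$ and $j$ range over the two sides of a bipartite graph on $2d$ vertices. Give this graph the weights $w_{ij}=(bd)^{-1}\sum_t(u_i^\top G_tv_j)^2$.

By (11), every weighted degree lies within $1\pm\eta$, where $\eta=C/\sqrt b$. By (12), a set with $p$ and $q$ vertices on the two sides, where $p+q\le d$, has boundary weight at least
$$(1-\eta)(p+q)-2.2\,pq/d-C(p+q)/b\ge(p+q)/3. \tag{13}$$

Compare $\tilde Q$ with the identity in the minimization, and apply the arithmetic-geometric mean inequality. This gives
$$\sum_{i,j}w_{ij}e^{x_i-x_j}\le(1+1/b)\sum_{i,j}w_{ij}.$$
Subtract a median of all $2d$ numbers $x_v$ to obtain $y_v$, and put $\Delta_{ij}=y_i-y_j$. The determinant conditions imply $\sum_iy_i=\sum_jy_j$.

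Let $H(y)=y^2$ for $|y|\le1$ and $H(y)=2|y|-1$ otherwise. Since $e^y-1-y\ge H(y)/3$,
$$\frac13\sum_{i,j}w_{ij}H(\Delta_{ij})\le\frac{2d}b+\eta\sum_v|y_v|. \tag{14}$$

Integrate (13) over the positive and negative level sets of $\operatorname{sign}(y_v)H(y_v)$. With $s_{ij}=\min\{1,\max(|y_i|,|y_j|)\}$, this yields
$$\frac13\sum_vH(y_v)\le2\sum_{i,j}w_{ij}|\Delta_{ij}|s_{ij}.$$
Now $|\Delta_{ij}|s_{ij}\le s_{ij}^2/24+6H(\Delta_{ij})$ and $s_{ij}^2\le H(y_i)+H(y_j)$. Degrees are at most two, so
$$\sum_vH(y_v)\le72\sum_{i,j}w_{ij}H(\Delta_{ij}).$$

Combine this with (14) and the inequality $\alpha|y|\le(H(y)+\alpha^2)/2$, applied with $\alpha=216\eta\le1$. We obtain $\sum_vH(y_v)\le Cd/b$. Thus, after rescaling $\tilde Q$, all but at most $d/(4b)$ of its eigenvalues lie between two positive absolute constants.

**(Remaining batches)** On the second batch, put $W=\sum_tG_t\tilde QG_t^\top$. By (11), the nonexceptional eigenvalues of $\tilde Q$ contribute a matrix whose eigenvalues are all of order $bd$. The exceptional ones contribute a positive semidefinite matrix of rank at most $d/4$.

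Every eigenvalue of $W$ is therefore at least $bd/C$, and at least $3d/4$ of them are at most $Cbd$. It follows that $\|W^{-1}\|\le C\operatorname{tr}(W^{-1})/d$.

The matrix $\Sigma_1^{1/2}P\Sigma_1^{1/2}$ is proportional to $W^{-1}$. Applying (11) to the third batch proves the bound for $\hat\Sigma_2$. Applying it to the fourth, with $B=\Sigma_2^{1/2}\hat\Sigma_2^{-1}\Sigma_2^{1/2}$, proves the bound for $\hat\Sigma_1$ with the same $\kappa$. $\square$

Apply Lemma 4.5 to each view of the first $4b$ observations, and condition on its conclusions. Whiten the remaining observations with these estimates. Run Algorithm 2 on them with $\lambda_1=\sqrt{\lambda_0}$ in place of $\lambda_0$, and return $\hat\Psi=\hat\Sigma_1^{1/2}\hat A\,\hat\Omega_1^{1/2}$.

Put $\delta=b^{-1/2}$, $R_j=\hat\Sigma_j^{-1/2}\Sigma_j^{1/2}$ and $R_j'=\hat\Omega_j^{-1/2}\Omega_j^{1/2}$. After moving a scalar between the two factors of each covariance, all singular values of these four matrices are $1+O(\delta)$. The transformed observations are i.i.d. Gaussian, with marginal factors $R_jR_j^\top$ and $R_j'R_j'^\top$ and cross-covariance
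$$\rho\,(R_1A_1R_1'^\top)\otimes(R_2A_2R_2'^\top).$$

For the analysis, multiply each view by a scalar $1+O(\delta)$ to obtain the normalization of Lemma 4.2. Its hypotheses then hold with effective rank $r/2$ and
$$\beta=1+O(\delta),\qquad \Lambda=(n-4b-1)\rho^2(1+O(\delta))=\lambda\,(1+O(\delta+b/n)).$$
Choose $b$ and then $n_0$ large enough that $\Lambda\ge\lambda_1$.

The derivation of (7) used only (3), so it applies to Algorithm 2. Since $\gamma=1$, the squared cosine between $\hat A$ and $R_1A_1R_1'^\top$ is at least $\beta^{-2}(1-1/\Lambda)-o_P(1)$. The map $B\mapsto R_1^{-1}BR_1'^{-\top}$ is within $O(\delta)$ of an isometry. Therefore
$$\operatorname{ov}(\hat\Psi)\ge1-1/\lambda-O(\delta+b/n)-o_P(1).$$

The scalar normalization changes $\|M\|_F^2$ by a factor between $\lambda_1^{-L/4}$ and $\lambda_1^{L/4}$ when $b$ is large. By (8), the test at level $N^L\lambda_1^{L/2}$ remains consistent. Increasing $b$ and then $n_0$ makes the error term smaller than $\epsilon$. $\square$

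## 5 Conclusion

For separable Gaussian matrices, the worst-case sample size of 2DCCA is governed by the mean squared canonical correlation. With known marginal covariances, comparable dimensions and fixed $n$, the statistical and polynomial-time thresholds coincide at $n\rho^2=1$. For square matrices, unknown covariances change this sample size only by a factor $1+o(1)$ as $\rho\to0$.

We have not treated the critical case $n\rho^2=1$, nor shown that our overlap is optimal above it. For unequal canonical correlations, our lower bound covers only low-degree polynomials. The exact threshold for small $n$ with unknown covariances also remains open.
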